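\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{propos}[defn]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}_p}
\newcommand{\He}{\mathbb{H}}
\newcommand{\Dd}{\mathbb{D}}
\newcommand{\Pp}{\mathcal{P}_p}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mcal}{\hat\mu^{\mathrm{cal}}}

\title{Optimal Wasserstein Calibration of Score-matching Diffusion Models\\ for Arbitrary Data Distributions}
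\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical guarantees for diffusion models in the Wasserstein-$p$ distance typically either require a regular density on a regular support, or compare the model with its training set and so cannot improve on the empirical measure. We determine what a small score-matching loss is worth when the target has only a finite $p$-th moment. Suppose we are given $n$ held-out samples and a trained model with squared Hellinger error $\kappa$, a quantity controlled by the excess score-matching loss. We construct one calibration procedure that matches the minimax Wasserstein-$p$ risk over the corresponding Hellinger ball, up to factors $n^{o(1)}$ in the error, the sample size and the radius. This holds for every target, every model and every $p\ge1$, with absolute constants, and against competitors who know $\kappa$ and the support of the target. The optimal error is described by a new quantity, the local Wasserstein modulus. For data of intrinsic dimension $d\ge 2p$, the model error and the sampling error multiply: the sharp rate is $\kappa^{1/(2p)}(n\kappa)^{-1/d}$. For smooth latent-variable models with vanishing densities, heavy tails and singular supports, we find the minimax exponent for every $p\ge2$ and show that score matching followed by calibration attains it. The results are statistical, and the procedure is not computationally efficient.
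\end{abstract}

\section{Introduction}
A score-based diffusion model (Song et al., 2021b) learns to denoise corrupted data and generates samples by reversing the corruption. Its excess training loss bounds the Kullback--Leibler (KL) divergence between a slightly noised target and the generated law, under almost no conditions (Chen et al., 2023; Benton et al., 2024). For data near a low-dimensional set, however, the natural measure of error is the Wasserstein distance $\W$. A KL error of $\kappa$ gives only $\W\lesssim\kappa^{1/(2p)}$ on a bounded set, and nothing without control of the tails (see Zhou, 2026).

Better rates are known for regular targets. Oko et al.\ (2023), Tang and Yang (2024), Azangulov et al.\ (2024) and Fu et al.\ (2026) obtain nearly minimax rates for $p=1$, when the target has a smooth density bounded away from zero on a cube or a compact manifold. Chakraborty, Berthet and Bartlett (2026) drop these conditions. They consider every $p\ge1$, assume a finite $q$-th moment, and give the rate $n^{-1/d^\star_{p,q}(\mu)}$, where $d^\star_{p,q}$ is their $(p,q)$-Wasserstein dimension. Their oracle inequality \emph{adds} the error of the empirical measure to a score error raised to the power $1/(2p)$. The resulting rate is that of returning a random training point. Whatever the network has learned beyond the training set earns no credit in it.

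This leaves a basic question open. If a diffusion model does generalize, in the sense that its population loss is small, how accurately can the target be recovered in $\W$? The answer must depend on the geometry of the target. For $p>1$ it depends on more than dimension, since gaps and regions of low density change the rates (Niles-Weed and Berthet, 2022). We answer the question for all targets at once.

\subsection{Contributions}
\begin{itemize}
\item We introduce the \emph{local Wasserstein modulus} of a measure (Definition~\ref{def:mod}). Its main ingredient is the Wasserstein entropy of small Hellinger balls.
\item We show that any trained model can be calibrated on held-out data so that its error is at most $n^{o(1)}$ times this modulus, and that the modulus is a minimax lower bound (Theorem~\ref{thm:main}). The constants do not depend on the target, the model, $p$ or the ambient dimension.
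\item For data of intrinsic dimension $d\ge2p$ we obtain the sharp rate $\kappa^{1/(2p)}(n\kappa)^{-1/d}$, and a version for the $(p,q)$-Wasserstein dimension (Theorem~\ref{thm:dim}). No smoothness is assumed.
\item For smooth latent-variable models with $q$ moments we determine the minimax exponent for all $p\ge2$, and attain it with a calibrated diffusion model (Theorem~\ref{thm:latent}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:ex} explains the phenomenon informally. Section~\ref{sec:bg} fixes notation and Section~\ref{sec:mod} defines the modulus. Section~\ref{sec:th} states the results and describes the procedure, and Section~\ref{sec:con} concludes. Full proofs are in the appendices.

\section{A Motivating Calculation}\label{sec:ex}
The following heuristic is not used in the proofs. Cut $[0,1]^d$ into cubes of side $r$. A sample of size $n$ determines their masses with total error about $(r^{-d}/n)^{1/2}$. A model with squared Hellinger error $\kappa$ determines them with total error about $\kappa^{1/2}$, at every scale. Misplaced mass at scale $r$ costs $r^p$ per unit. Trusting the data at coarse scales and the model at fine scales therefore suggests, for $d>2p$,
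\[
\W^p\approx\max_r\ r^p\min\{(r^{-d}/n)^{1/2},\kappa^{1/2}\}=\kappa^{1/2}(n\kappa)^{-p/d}.
\]
When $1/n\ll\kappa\ll1$, this beats both the model ($\kappa^{1/2}$) and the data ($n^{-p/d}$).

For a particular target this calculation can be far from optimal. If $p>1$, mass is moved cheaply by pushing it through occupied regions in small steps, and the price $r^p$ is paid only across gaps. So the features that need calibrating depend on the unknown target. The procedure below finds them one level of accuracy at a time.

\section{Background}\label{sec:bg}
\subsection{Notation}
Measures are finite Borel measures on a Euclidean space, by default $\R^D$. We write $|\alpha|$ for the mass of $\alpha$, $\bar\alpha=\alpha/|\alpha|$, $\alpha(\psi)=\int\psi\,d\alpha$, and $\alpha\sK$ for the image of $\alpha$ under a Markov kernel $\sK$. Let $M_q(\mu)=\mu(\|\cdot\|^q)^{1/q}$, and let $\Pp$ be the set of probability measures with $M_p<\infty$, where $1\le p<\infty$.

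For $|\alpha|=|\beta|$, $\W^p(\alpha,\beta)$ is the least value of $\int\|x-y\|^p$ over couplings of $\alpha$ and $\beta$. It is homogeneous and subadditive in $(\alpha,\beta)$, so Wasserstein balls are convex. Leaving the common mass in place shows that, for every point $y$,
\begin{equation}\label{eq:tv}
\W^p(\alpha,\beta)\le2^{p-1}\int\|x-y\|^p\,|\alpha-\beta|(dx).
\end{equation}
The Hellinger distance is defined by $\He^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. It is a metric that decreases under Markov kernels. Its square is subadditive, and is at most $\kl$ for probability measures. If $0\le w\le4$, then
\begin{equation}\label{eq:chi}
\int(w-1)^2d\mu\le9\,\He^2(w\mu,\mu).
\end{equation}
The minimax risk $\fM_n(\mathcal P)$ of a class $\mathcal P$ is the infimum of those $r$ for which some estimator $\hat\nu$, based on $n$ i.i.d.\ samples, has $\prob_\nu(\W(\hat\nu,\nu)>r)\le1/20$ for all $\nu\in\mathcal P$. The notation $\lesssim$ hides constants independent of the sample size, and $\|\cdot\|_{C^s}$ is the H\"older norm of order $s$.

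\subsection{Score Matching Diffusion Models}
Let $\mu P_t$ be the law of $e^{-t}X+\sigma_tZ$, where $X\sim\mu$, $Z\sim\gamma_D=\mathcal N(0,I_D)$ is independent of $X$, and $\sigma_t^2=1-e^{-2t}$. Write $g_\mu(\cdot,t)$ for the score of $\mu P_t$. A score model $g$ generates the law $Q(g)$ of $Y_{T-t_0}$, where
\[
dY_t=\big(Y_t+2g(Y_t,T-t)\big)dt+\sqrt2\,dB_t,\qquad Y_0\sim\gamma_D,
\]
and $t_0>0$ is the early stopping time. The model is trained on the loss
\[
\cL(g,x)=\int_{t_0}^T\E\big\|g(e^{-t}x+\sigma_tZ,t)+Z/\sigma_t\big\|^2dt .
\]
Girsanov's theorem (see Chen et al., 2023) and the obvious coupling give
\begin{align}
\He^2(\mu P_{t_0},Q(g))&\le\E\big[\cL(g,X)-\cL(g_\mu,X)\big]+\kl(\mu P_T,\gamma_D),\label{eq:gir}\\
\W(\mu,\mu P_{t_0})&\le t_0M_p(\mu)+\sqrt{2t_0}\,M_p(\gamma_D).\label{eq:stop}
\end{align}
A trained model is thus Hellinger-close to a measure $\mu'=\mu P_{t_0}$ that is Wasserstein-close to $\mu$. Our main theorem uses nothing else. The architecture, the optimizer and the discretization enter only through the Hellinger error.

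\section{The Local Wasserstein Modulus}\label{sec:mod}
For $\mu\in\Pp$, let $\cU(\mu,\tau)=\{\nu\in\Pp:\nu\le4\mu,\ \He^2(\nu,\mu)\le\tau\}$.

\begin{defn}\label{def:mod}\normalfont
Let $1\le k\le m$ be integers.
\begin{itemize}
\item $e_{k,m}(\mu)$ is the infimum of those $r$ such that $2^{k-1}$ balls of radius $r$ in $(\Pp,\W)$ cover $\cU(\mu,k/m)$.
\item For $\rho\le\mu$ with $|\rho|=k/m$, let $Y_1,\dots,Y_k$ be i.i.d.\ from $\bar\rho$ and put $\mu_{\rho,Y}=\mu-\rho+\frac1m\sum_{i}\delta_{Y_i}$. Then $a_{k,m}(\mu)$ is the infimum of those $r$ such that $\prob(\W(\mu,\mu_{\rho,Y})\le r)\ge1/2$ for every such $\rho$.
\end{itemize}
For $K\ge1$, the \emph{local Wasserstein modulus} is
\[
\omega_{K,m}(\mu)=\max_{1\le k\le K\wedge m}\ e_{k,m}(\mu)\vee a_{k,m}(\mu).
\]
\end{defn}

Both terms are finite by \eqref{eq:tv}. A sample of size $m$ carries about $k$ bits of information on a perturbation of squared Hellinger size $k/m$, and $e_{k,m}$ is the Wasserstein uncertainty left after that many bits. The term $a_{k,m}$ is the cost of rebuilding from data a part of $\mu$ that the model has missed. At the extreme, $a_{m,m}$ is the median error of the empirical measure. An accurate model will let us stop the maximum at $K\approx n\kappa$.

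To compare the modulus with notions of dimension, define for $\xi\ge0$
\[
\|\xi\|_{(\tau)}=\sup\{\mu(\xi v):0\le v\le1,\ \mu(v^2)\le\tau\},\qquad
\vartheta_N=\inf_{\#F\le N}\|\dist(\cdot,F)^p\|_{(N/m)} .
\]
\begin{propos}\label{prop:mod}
\begin{enumerate}
\item[(a)] If $G$ is $L$-Lipschitz, then $\omega_{K,m}(G_\#\mu)\le L\,\omega_{K,m}(\mu)$.
\item[(b)] $\omega_{K,m}(\mu)\le C\log(2m)\max_{N\le K\wedge m}\vartheta_N^{1/p}$ for an absolute constant $C$.
\end{enumerate}
\end{propos}

\section{Theoretical Analyses}\label{sec:th}
\subsection{Assumptions}
\begin{ass}\label{as}
The data $X_1,\dots,X_n$ are i.i.d.\ from some $\mu\in\Pp$. The model $Q$ is a fixed probability measure on $\R^D$.
\end{ass}
The model may be pretrained, or trained on a separate half of the sample. It need not have any moments, and it may put mass far from the support of $\mu$.

\subsection{Main Result}
For a measurable $\Psi:\R^D\to[0,\infty]$, let
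\[
\cB(\mu,\kappa,\Psi)=\{\nu\in\Pp:\He^2(\nu,\mu)\le\kappa,\ \nu(\Psi)\le20\,\mu(\Psi)\}.
\]
The function $\Psi$ encodes side information given to a competitor. Taking $\Psi=\infty$ off the support of $\mu$ reveals the support. Taking $\Psi=\|\cdot\|^q$ reveals a moment bound.

\begin{theorem}[Optimal calibration]\label{thm:main}
There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$, with $\Lambda=\exp(C\sqrt{\log n})$ and an integer $m\in[n/\Lambda,n]$ that depends only on $n$. For every $p\ge1$, model $Q$ and tolerance $\varepsilon>0$, there is an estimator $\mcal$ such that, under Assumption~\ref{as}, for all $\mu,\mu'\in\Pp$ and all $\kappa\ge\He^2(\mu',Q)\vee n^{-1}$:
\begin{enumerate}
\item[(a)] with probability at least $1-1/n$,
\[
\W(\mcal,\mu)\le\Lambda\big(\W(\mu,\mu')+\omega_{\Lambda n\kappa,m}(\mu)\big)+\varepsilon;
\]
\item[(b)] for every $\Psi$,
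\[
\omega_{\Lambda n\kappa,m}(\mu)\le10\,\fM_{\lfloor n/(20\Lambda)\rfloor}\big(\cB(\mu,2\Lambda^2\kappa,\Psi)\big).
\]
\end{enumerate}
\end{theorem}

For a diffusion model one takes $\mu'=\mu P_{t_0}$ and uses \eqref{eq:gir} and \eqref{eq:stop}. To see the minimax content, take $\mu'=\mu$ and let $\mathcal P(\kappa,\Psi)=\{\mu\in\Pp:\He^2(\mu,Q)\le\kappa,\ \mu(\Psi)\le1\}$. The two parts bound the error of $\mcal$, uniformly over $\mathcal P(\kappa,\Psi)$, by
\[
10\Lambda\,\fM_{\lfloor n/(20\Lambda)\rfloor}\big(\mathcal P(6\Lambda^2\kappa,\Psi/20)\big)+\varepsilon .
\]
Since $\Lambda=n^{o(1)}$, a single estimator is nearly minimax on all these classes, without knowing $\kappa\ge1/n$ or $\Psi$. From now on we take $\varepsilon=1/n$.

\paragraph{Intrinsically Low-dimensional Data}
Recall that $d^\star_{p,q}(\mu)$ is the infimum of those $d>2p$ such that, as $\epsilon\to0$, all but a mass $\epsilon^{dpq/((q-p)(d-2p))}$ of $\mu$ is covered by $\epsilon^{-d-o(1)}$ balls of radius $\epsilon$ in $\ell_\infty$.

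\begin{theorem}\label{thm:dim}
In the setting of Theorem~\ref{thm:main}, the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] If $d\ge2p$ and $\inf_{\#F\le N}\|\dist(\cdot,F)\|_{L^{2p}(\mu)}\le LN^{-1/d}$ for all $N$, then
\[
\W(\mcal,\mu)\le n^{o(1)}\Big(\W(\mu,\mu')+\kappa^{\frac1{2p}}(n\kappa)^{-\frac1d}\Big).
\]
The factor $n^{o(1)}$ does not depend on $D$.
\item[(b)] If $q>2p$, $M_q(\mu)<\infty$ and $d>d^\star_{p,q}(\mu)$, then, with $d_0=d-p\frac{q-2p}{q-p}<d$,
\[
\W(\mcal,\mu)\le n^{o(1)}\Big(\W(\mu,\mu')+\kappa^{\frac1{2p}}(n\kappa)^{-\frac1d}+n^{-\frac1{d_0}}\Big).
\]
Here the factor $n^{o(1)}$ may depend on $\mu,d,p,q$.
\end{enumerate}
\end{theorem}

Part (a) covers every bounded support with covering numbers $O(\epsilon^{-d})$. In part (b), a useless model ($\kappa\asymp1$) gives the rate of Chakraborty et al.\ (2026). If $d^\star_{p,q}(\mu)>2p$ and the early stopping error is negligible, then any polynomial decay of $\kappa$ gives an exponent strictly better than $1/d^\star_{p,q}(\mu)$.

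Some restriction on $q$ is needed even for the empirical measure to converge at the rate $n^{-1/d}$. Let $p<q<2p$ and $\mu\propto\sum_{j\ge1}j^{-2}2^{-jq}\delta_{2^j}$, so that $d^\star_{p,q}(\mu)=2p$. With probability at least $1/2$, the sample misses a tail of mass of order $1/n$ at distance $n^{1/q-o(1)}$. On that event $\W^p\ge n^{p/q-1-o(1)}$, which is polynomially larger than $n^{-1/2}$.

\paragraph{Smooth Latent-variable Models}
The experiments of Chakraborty et al.\ (2026) use data obtained by feeding a low-dimensional latent vector to a generator. Let $d\le D$ and $s>0$. Let $\mathcal G$ be the class of laws $G_\#(f\,du)$, where $f$ is a probability density on $\R^d$, $G:\R^d\to\R^D$, and
\[
\|f\|_{C^s}\le L,\qquad\int\|u\|^qf(u)\,du\le L,\qquad\|G(0)\|+\|\nabla G\|_{C^s}\le L .
\]
Both $f$ and $G$ are unknown. The density may vanish anywhere. The generator need not be injective or have full rank, so the support need not be a manifold.

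\begin{theorem}\label{thm:latent}
Let $2\le p<q<\infty$, let $L$ be a large enough constant, and set
\[
\theta=\min\left\{\frac{p+sq/(q+d)}{d+s},\ \frac12,\ 1-\frac pq\right\}.
\]
Then $\fM_n(\mathcal G)=n^{-\theta/p+o(1)}$. Moreover, there are a finite class of score models and times $t_0=n^{-(s+2)/(d+s)}$ and $T\asymp\log n$ with the following property. Let $\hat g$ minimize the empirical score-matching loss on $n$ samples, and calibrate $Q(\hat g)$ on $n$ further samples. Then $\W(\mcal,\mu)\le n^{-\theta/p+o(1)}$ with probability tending to one, uniformly over $\mu\in\mathcal G$.
\end{theorem}

The constants here may depend on $s,d,D,p,q,L$. Heavy tails act in two ways. They produce the familiar term $1-p/q$, and they discount the smoothness by the factor $q/(q+d)$. Formally setting $q=\infty$ gives the lower bound of Niles-Weed and Berthet (2022) on the cube, which they matched for $s<1$. The results of Divol (2022) on unknown manifolds require a density bounded below and positive reach.

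\paragraph{Comparison with Existing Minimax Theory}
The theory of Le Cam (1973), Birg\'e (1983) and Yang and Barron (1999) gives sharp rates from metric entropy when the loss is comparable to the Hellinger distance. Theorem~\ref{thm:main} is a counterpart for the much weaker loss $\W$, in which the model supplies the Hellinger localization. The term $e_{1,m}$ is a Hellinger modulus of continuity in the sense of Donoho and Liu (1991). When the loss is a norm, as for $p=1$, entropy duality (Artstein et al., 2004) is a natural tool, and Hu et al.\ (2022) use it for a related prediction problem. For $p>1$ there is no fixed norm to dualize. Feldman et al.\ (2024) prove instance optimality for $p=1$ without a model, also against competitors who have somewhat fewer samples. Boedihardjo (2025) bounds the error of the empirical measure by quantization errors, as we do in Proposition~\ref{prop:mod}(b). In practice, diffusion models are already corrected after training by discriminators (Kim et al., 2023).

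\subsection{Proof Sketch of the Main Result}\label{sec:sketch}
We maintain a measure that differs from $\mu$ by a Hellinger error and a Wasserstein error. Each round divides the first by a large factor and increases the second only moderately. Shrinking local covers in rounds is also the plan of Neykov (2023), where the loss and the testing distance coincide. The three lemmas below are proved in Appendix~\ref{app:upper}.

\subsubsection{Error Decomposition}
For probability measures $\mu,\nu$ and $h\ge0$, let
\[
\Dd_h(\mu,\nu)=\inf\{\W(\alpha,\beta):\alpha\le\mu,\ \beta\le\nu,\ |\alpha|=|\beta|,\ \He(\mu,\alpha)\le h,\ \He(\nu,\beta)\le h\}.
\]
This is a constrained relative of the Hellinger--Kantorovich distance (Liero et al., 2018). It is symmetric and non-increasing in $h$, and $\Dd_0=\W$.

\begin{lemma}\label{lem:tri}
If $\He(\mu,\nu)\le h$, then $\Dd_h(\mu,\nu)=0$. Also, $\Dd_{2(h+h')}(\mu,\lambda)\le\Dd_h(\mu,\nu)+\Dd_{h'}(\nu,\lambda)$.
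\end{lemma}

\subsubsection{Selection from a List}
Since Wasserstein balls are convex, the tests of Le Cam and Birg\'e apply to them, although their Hellinger diameter is large. We combine these tests by the rule of Birg\'e (2006).

\begin{lemma}\label{lem:sel}
Given $V_1,\dots,V_N\in\Pp$, $h>0$ and $n'$ samples from $\mu$, one can select $\hat V$ from the list so that $\Dd_{8h}(\mu,\hat V)\le4\min_i\W(\mu,V_i)$ with probability at least $1-Ne^{-n'h^2/2}$.
\end{lemma}

\subsubsection{Construction of the List}
Fix $1\le k\le m$ and $\eta>0$, and put $h=\sqrt{k/m}/16$. Given a probability measure $V$, let $V^\circ\in\Pp$ minimize $\Dd_h(\cdot,V)+e_{k,m}(\cdot)$ up to an additive error $\eta$. This step removes spurious complexity from $V$. Let $\nu_1,\dots,\nu_{2^{k-1}}$ be the centers of a cover of $\cU(V^\circ,k/m)$ of radius $e_{k,m}(V^\circ)+\eta$. Take $n'$ fresh samples and round them, with error at most $\eta$, to points $\tilde X_i$ of a fixed countable set. The list is
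\[
\cC_k(V)=\Big\{\big(1-\tfrac km\big)\nu_l+\tfrac1m\textstyle\sum_{i\in I}\delta_{\tilde X_i}:\ l\le2^{k-1},\ \#I=k\Big\}.
\]
Encoding part of a distribution by sample points is an idea from sample compression (Ashtiani et al., 2020).

\begin{lemma}\label{lem:list}
Let $\Delta=\Dd_h(\mu,V)$ and $\bar\omega=\omega_{k,m}(\mu)+3\eta$.
\begin{enumerate}
\item[(a)] With probability at least $1-(3/4)^{\lfloor n'/(4m)\rfloor}$, some member of $\cC_k(V)$ is within $4\Delta+3\bar\omega$ of $\mu$ in $\W$, and within $\bar\omega$ if $k=m$.
\item[(b)] If $k=1$, then $\W(\mu,V^\circ)\le8\Delta+6\bar\omega$.
\end{enumerate}
\end{lemma}

\subsubsection{The Calibration Procedure}
Let $J$ be the largest integer such that $n'=\lceil2^{J^2+J+17}\log(2n)\rceil$ satisfies $2Jn'\le n$, and take $n_0$ large enough that $J\ge1$. Put
\[
b=2^J,\qquad m=b^J,\qquad k_j=b^j,\qquad h_j=\tfrac1{16}\sqrt{k_j/m},\qquad\eta=\varepsilon/(24\cdot16^J).
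\]
Start from $V_J=Q$. For $j=J,\dots,1$, use two fresh blocks of $n'$ samples:
\begin{enumerate}
\item With the first block, form the list $\cC_{k_j}(V_j)\cup\cC_{k_j}(Q)$.
\item With the second block, select $V_{j-1}$ from this list by Lemma~\ref{lem:sel}, with $h=h_{j-1}/8$.
\end{enumerate}
Output $\mcal=V_0^\circ$, computed with $k=1$. Offering $Q$ again in every round makes the procedure adaptive to $\kappa$. Because of the rounding, only countably many lists can occur for a given $Q$. All choices can therefore be fixed in advance, and $\mcal$ is measurable.

\subsection{Discussions on Minimax Lower Bounds}
Theorem~\ref{thm:main}(b) follows from the next result with $K=\Lambda n\kappa$, because $m\ge n/\Lambda$.

\begin{propos}\label{prop:low}
For all $\mu\in\Pp$, $K$, $m$ and $\Psi$, we have $\omega_{K,m}(\mu)\le10\,\fM_{\lfloor m/20\rfloor}(\cB(\mu,2K/m,\Psi))$.
\end{propos}

The rates in Theorems~\ref{thm:dim}(a) and \ref{thm:latent} have matching lower bounds with no change of sample size or radius.

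\begin{propos}\label{prop:ass}
\begin{enumerate}
\item[(a)] For every integer $d\le D$ and $\kappa\in[1/n,1]$, there is a model $Q$ such that the laws $\mu$ on $[0,1]^d\times\{0\}$ with $\He^2(\mu,Q)\le\kappa$ have minimax risk $\gtrsim\kappa^{1/(2p)}(n\kappa)^{-1/d}$.
\item[(b)] In the setting of Theorem~\ref{thm:latent}, $\fM_n(\mathcal G)\gtrsim n^{-\theta/p}$.
\end{enumerate}
\end{propos}

\section{Conclusions}\label{sec:con}
Up to subpolynomial factors, we have determined the Wasserstein accuracy that can be extracted from a trained diffusion model and a held-out sample. The analysis splits in two. The model only needs a small score-matching loss, and the geometry of the data enters only through the local Wasserstein modulus. Any bound on the population loss of a network therefore becomes a Wasserstein bound after calibration.

The guarantees concern the calibrated model, not the raw sampler. The procedure searches over exponentially long lists, and we do not know an efficient version. We also do not know whether $\Lambda$ can be made polylogarithmic, or whether the enlargement of the Hellinger ball can be avoided. Finally, Theorem~\ref{thm:latent} uses a purpose-built score class and leaves out $p<2$.

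\appendix
\section{Proof of the Upper Bound}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:tri}}
For the first claim take $\alpha=\beta=\mu\wedge\nu$. For the second, let $(\alpha,\beta)$ be admissible for $\Dd_h(\mu,\nu)$ and $(\beta',\alpha')$ for $\Dd_{h'}(\nu,\lambda)$. Optimal couplings give kernels with $\beta\sK=\alpha$ and $\beta'\sK'=\alpha'$. Put $\beta''=\beta\wedge\beta'$. Then $\beta''\sK\le\mu$, $\beta''\sK'\le\lambda$, and
\[
\W(\beta''\sK,\beta''\sK')\le\W(\beta''\sK,\beta'')+\W(\beta'',\beta''\sK')\le\W(\alpha,\beta)+\W(\beta',\alpha').
\]
By data processing, $\He(\mu,\beta''\sK)\le h+\He(\beta,\beta'')\le h+\He(\beta,\beta')\le2h+h'$. In the same way, $\He(\lambda,\beta''\sK')\le h+2h'$. \qed

\subsection{Proof of Lemma~\ref{lem:sel}}
Let $\Delta_{il}=\Dd_{4h}(V_i,V_l)<\infty$. Fix $i<l$ with $\Delta_{il}>0$, and let $B$ and $B'$ be the closed $\W$-balls of radius $\Delta_{il}/3$ around $V_i$ and $V_l$. They are convex. They are also weakly compact, since they have bounded $p$-th moments and $\W$ is weakly lower semicontinuous. If $\nu\in B$ and $\nu'\in B'$ had $\He(\nu,\nu')\le h$, two applications of Lemma~\ref{lem:tri} would give $\Delta_{il}\le2\Delta_{il}/3$. Hence, for all such $\nu,\nu'$,
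\[
\inf_{\psi}\big\{\nu(e^{-\psi})+\nu'(e^{\psi})\big\}=2-\He^2(\nu,\nu')\le2-h^2<2e^{-h^2/2}.
\]
The identity follows by pointwise minimization over bounded measurable $\psi$. By Lusin's theorem, bounded continuous $\psi$ suffice.

Sion's minimax theorem now gives one bounded continuous $\psi$ with $\sup_B\nu(e^{-\psi})+\sup_{B'}\nu'(e^\psi)\le2e^{-h^2/2}$. Adding a constant to $\psi$ replaces both suprema by their geometric mean, so we may assume that each is at most $e^{-h^2/2}$. Say that $i$ beats $l$ if the sum of $\psi$ over the sample is positive, and that $l$ beats $i$ otherwise. By Markov's inequality, an index whose ball contains $\mu$ loses with probability at most $e^{-n'h^2/2}$. Pairs with $\Delta_{il}=0$ are decided arbitrarily.

Select an index $\hat\imath$ that minimizes $c(i)=\max\{\Delta_{il}:l\text{ beats }i\}$, where $\max\emptyset=0$. Let $i_*$ attain $r=\min_i\W(\mu,V_i)$. With the stated probability, $i_*$ beats every $l$ with $\Delta_{i_*l}>3r$, and then $c(\hat\imath)\le c(i_*)\le3r$. If $\hat\imath\ne i_*$, one of them beats the other, so $\Delta_{i_*\hat\imath}\le3r$. Lemma~\ref{lem:tri} gives $\Dd_{8h}(\mu,V_{\hat\imath})\le4r$. \qed

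\subsection{Proof of Lemma~\ref{lem:list}}
Write $\tau=k/m$ and $e=e_{k,m}$. Since $\mu$ competes in the definition of $V^\circ$, Lemma~\ref{lem:tri} gives $\Dd_{4h}(\mu,V^\circ)+e(V^\circ)\le2\Delta+e(\mu)+\eta$. So there are $\alpha\le\mu$ and $\beta\le V^\circ$ with $\He(\mu,\alpha)\le4h$, $\He(V^\circ,\beta)\le4h$ and
\begin{equation}\label{eq:ab}
\W(\alpha,\beta)+e(V^\circ)\le2\Delta+e(\mu)+2\eta .
\end{equation}
Let $\sK$ be the kernel of an optimal coupling, with $\alpha\sK=\beta$. Put $\alpha_1=\mu\wedge2\alpha$ and $\beta_1=\alpha_1\sK$. The inequality $(1-2x^2)_+\le2(1-x)^2$, applied to $x^2=d\alpha/d\mu$, gives
\[
1-|\alpha_1|\le2\He^2(\mu,\alpha)\le\tau/8 .
\]
As $\alpha\le\alpha_1\le\mu$, we have $\He(\alpha_1,\mu)\le4h$ and $\He(\beta_1,V^\circ)\le\He(\alpha_1,\alpha)+4h\le8h$. Normalizing a measure at most doubles its Hellinger distance to a probability measure, and $16h=\sqrt\tau$. Since also $\alpha_1\le2\alpha$ and $\beta_1\le2V^\circ$, we conclude that
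\begin{equation}\label{eq:mem}
\bar\alpha_1\in\cU(\mu,\tau),\qquad\bar\beta_1\in\cU(V^\circ,\tau),\qquad\W^p(\bar\alpha_1,\bar\beta_1)\le\frac2{|\alpha_1|}\W^p(\alpha,\beta).
\end{equation}

(a) Let $\rho=\mu-(1-\tau)\bar\alpha_1$. Then $0\le\rho\le\mu$ and $|\rho|=\tau$. For the analysis only, accept each sample $X_i$ with probability $\frac{d\rho}{d\mu}(X_i)$. The accepted points are i.i.d.\ from $\bar\rho$. By Chebyshev's inequality, a group of $4m$ samples contains at least $k$ accepted points with probability at least $5/9$. So with probability at least $1/4$ it contains points $Y_1,\dots,Y_k$ such that
\[
\mu_{\rho,Y}=(1-\tau)\bar\alpha_1+\tfrac1m\textstyle\sum_i\delta_{Y_i}
\]
is within $a_{k,m}(\mu)+\eta$ of $\mu$. There are $\lfloor n'/(4m)\rfloor$ independent groups.

Now round the $Y_i$, replace $\bar\alpha_1$ by $\bar\beta_1$, and replace $\bar\beta_1$ by its nearest center $\nu_l$. The result belongs to the list. By \eqref{eq:mem}, the three steps cost at most $\eta$, $2\W(\alpha,\beta)$ and $e(V^\circ)+\eta$. By \eqref{eq:ab}, the total distance to $\mu$ is at most $4\Delta+2e(\mu)+a_{k,m}(\mu)+7\eta$. If $k=m$, then $1-\tau=0$ and the last two steps cost nothing.

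(b) For $k=1$ the set $\cU(\cdot,\tau)$ has diameter at most $2e(\cdot)$. Passing through $\bar\alpha_1$ and $\bar\beta_1$ gives $\W(\mu,V^\circ)\le2e(\mu)+4\W(\alpha,\beta)+2e(V^\circ)\le8\Delta+6e(\mu)+8\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}
We have $J\le\sqrt{\log_2n}$, and the maximality of $J$ gives $n\lesssim J8^Jm\log n$. So for a suitable $C$, each of $n/m$, $b$ and $8\cdot16^J$ is at most $\Lambda$.

In round $j$ the list has at most $(2n)^{k_j}$ members, while
\[
\frac{n'}2\Big(\frac{h_{j-1}}8\Big)^2=\frac{n'k_j}{2^{15}bm}\ge4k_j\log(2n).
\]
Given the past, the selection therefore fails with probability at most $(2n)^{-3}$. The same bound holds for each of the two applications of Lemma~\ref{lem:list}(a). Hence with probability at least $1-1/n$ nothing fails in any round. We work on this event and write $\Delta_j=\Dd_{h_j}(\mu,V_j)$.

Let $j_*$ be the least $j\in\{1,\dots,J\}$ with $h_j\ge2\sqrt\kappa$, or $j_*=J$ if there is none. If $j_*>1$, then $k_{j_*}\le2^{10}bm\kappa\le n\kappa$. If $j_*=1$, then $k_{j_*}=b$. In both cases $k_{j_*}\le\Lambda n\kappa$. Put $\bar\omega=\omega_{\Lambda n\kappa,m}(\mu)+3\eta$. Lemmas~\ref{lem:sel} and \ref{lem:list} give
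\[
\Delta_{j-1}\le16\min\{\Delta_j,\Dd_{h_j}(\mu,Q)\}+12\bar\omega\qquad(1\le j\le j_*).
\]
If $h_{j_*}\ge2\sqrt\kappa$, then $\Dd_{h_{j_*}}(\mu,Q)\le\W(\mu,\mu')$ by Lemma~\ref{lem:tri}. Otherwise $k_{j_*}=m$ and $\Delta_{j_*-1}\le4\bar\omega$. In either case $\Delta_{j_*-1}+\bar\omega\le16(\W(\mu,\mu')+\bar\omega)$. Each later round multiplies $\Delta_j+\bar\omega$ by at most $16$. By Lemma~\ref{lem:list}(b),
\[
\W(\mcal,\mu)\le8(\Delta_0+\bar\omega)\le8\cdot16^J\big(\W(\mu,\mu')+\bar\omega\big).
\]
The choice of $\eta$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:low}}
Let $m'=\lfloor m/20\rfloor$ and $\cB=\cB(\mu,2K/m,\Psi)$. Suppose that an estimator $\hat\nu$ uses $m'$ samples and has $\prob_\nu(\W(\hat\nu,\nu)>r)\le1/20$ on $\cB$. Fix $k\le K\wedge m$.

\emph{The entropy term.} Let $\nu_1,\dots,\nu_N\in\cU(\mu,k/m)\subseteq\cB$ be pairwise more than $2r$ apart. The events $E_i=\{\W(\hat\nu,\nu_i)\le r\}$ are disjoint. By Cauchy--Schwarz and \eqref{eq:chi},
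\[
(19/20)^2\le\prob_{\nu_i}(E_i)^2\le\prob_\mu(E_i)(1+9k/m)^{m'}\le\prob_\mu(E_i)\,e^{9k/20}.
\]
Thus $N\le\lfloor(20/19)^2e^{9k/20}\rfloor\le2^{k-1}$. A maximal such family is a cover, so $e_{k,m}(\mu)\le2r$. The case $k=1$ shows that $\cU(\mu,1/m)$ has diameter at most $2r$.

\emph{The sampling term.} Fix $\rho\le\mu$ of mass $k/m$ and write $\nu_Y=\mu_{\rho,Y}$. We have $\He^2(\nu_Y,\mu)\le2k/m$ and $\E\nu_Y=\mu$. By Markov's inequality, $\nu_Y\in\cB$ with probability at least $19/20$. So if the data are drawn from $\nu_Y$, then $\prob(\W(\hat\nu,\nu_Y)>r)\le1/10$.

Generate each observation by first drawing a label independently of $Y$. Label $i\in\{1,\dots,k\}$ has probability $1/m$ and returns $Y_i$. The remaining label returns a draw from the normalization of $\mu-\rho$. Let $O\subseteq\{1,\dots,k\}$ be the set of labels drawn, and obtain $Y'$ from $Y$ by resampling the coordinates outside $O$. The data have the same joint law with $Y'$ as with $Y$. Hence
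\begin{equation}\label{eq:res}
\prob\big(\W(\nu_Y,\nu_{Y'})>2r\big)\le1/5 .
\end{equation}
The law of $O$ is invariant under permutations, and $\prob(\#O>k/2)\le1/10$. If $\#O\le k/2$, let $O'$ be a uniformly random set of the same size that is disjoint from $O$. Otherwise let $O'=O$. Then $O'$ has the law of $O$ and is independent of $Y'$. Obtain $Y''$ from $Y'$ by resampling outside $O'$. The pair $(Y',Y'')$ also satisfies \eqref{eq:res}.

Conditionally on $\#O\le k/2$, the vectors $Y$ and $Y''$ are i.i.d., and $\W(\nu_Y,\nu_{Y''})>4r$ has probability at most $4/9$. So there is a fixed $y$ for which the event $E=\{\W(\nu_Y,\nu_y)\le4r\}$ has probability at least $1/2$.

Let $\nu_*=\E[\nu_Y\mid E]$. Then $\nu_*\le2\mu$, and $\W(\nu_*,\nu_y)\le4r$ by convexity. Let $\lambda_i$ be the law of $Y_i$ given $E$. Subadditivity of $\He^2$ and superadditivity of KL relative to a product measure give
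\[
\He^2(\nu_*,\mu)\le\frac1m\sum_{i=1}^k\kl(\lambda_i,\bar\rho)\le\frac1m\log\frac1{\prob(E)}\le\frac1m .
\]
Hence $\nu_*\in\cU(\mu,1/m)$ and $\W(\nu_*,\mu)\le2r$. On $E$ we get $\W(\nu_Y,\mu)\le10r$, so $a_{k,m}(\mu)\le10r$. \qed

\section{The Modulus and Intrinsic Dimension}
\begin{lemma}\label{lem:part}
Let $\Pi$ be conditional expectation under $\mu$ on a partition into $N$ cells, where $N=1$ or $(4m+1)^N\le2^{k-1}$. For every point $y$,
\[
e_{k,m}(\mu)\le\sup_{w\mu\in\cU(\mu,k/m)}\W\big(w\mu,(\Pi w)\mu\big)+2\big(\mu(\|\cdot-y\|^p)/m\big)^{1/p}.
\]
\end{lemma}
\begin{proof}
If $N=1$, then $\Pi w=1$. Otherwise, group the functions $\Pi w$ by rounding their $N$ values, which lie in $[0,4]$, down to multiples of $1/m$. Take one center from each group and apply \eqref{eq:tv}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mod}}
(a) The measure $w\,G_\#\mu$ is the image under $G$ of $(w\circ G)\mu$. This lifting preserves masses, density bounds and Hellinger distances to the base measure. Apply it to the measures $\nu$ and $\rho$ of Definition~\ref{def:mod}, and push the covers and couplings forward.

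(b) Let $\vartheta=\max_{N\le K\wedge m}\vartheta_N$ and $k\le K\wedge m$. By rescaling $v$,
\begin{equation}\label{eq:scale}
\mu(\xi v)\le c\,\|\xi\|_{(\tau)}\qquad\text{whenever }0\le v\le c\text{ and }\mu(v^2)\le c^2\tau .
\end{equation}
Take the largest $N$ allowed in Lemma~\ref{lem:part}, so that $1\le k/N\lesssim\log(2m)$. Use the Voronoi partition of a set $F$ of at most $N$ points. By \eqref{eq:chi}, $v=|w-\Pi w|$ satisfies $v\le4$ and $\mu(v^2)\le9k/m$. Applying \eqref{eq:tv} in each cell and then \eqref{eq:scale},
\[
\W^p\big(w\mu,(\Pi w)\mu\big)\le2^{p+1}\sqrt{k/N}\,\|\dist(\cdot,F)^p\|_{(N/m)} .
\]
The choice $v\equiv1/m$ shows that $\inf_y\mu(\|\cdot-y\|^p)/m\le\vartheta_1$. This gives the bound on $e_{k,m}$.

For $a_{k,m}$, fix $\rho$, and let $\hat\rho=\frac1m\sum_i\delta_{Y_i}$ and $I=\lfloor\log_2k\rfloor$. For $0\le j\le I$ take $F_j$ with at most $2^j$ points and put $\xi_j=\dist(\cdot,F_j)^p$. Let $\Pi_j$ be the kernel that resamples a point from $\rho$ within its Voronoi cell for $F_j$. On $L^2(\rho)$ it is an orthogonal projection of rank at most $2^j$. Define $w_I\rho=\hat\rho\,\Pi_I$ and $w_j=\Pi_jw_{j+1}$. Then $w_j\ge0$, $\E w_j=1$ and $w_0=1$.

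For a unit vector $\phi\in L^2(\rho)$, the variable $\rho(w_j\phi)=\hat\rho(\Pi_I\cdots\Pi_j\phi)$ has variance at most $1/m$. Summing over an orthonormal basis of the range of $\Pi_j$ gives $\E\rho((w_j-1)^2)\le2^j/m$. Hence $v_j=\E|w_{j+1}-w_j|$ satisfies $v_j\le2$ and $\rho(v_j^2)\le2^{j+1}/m$. Apply \eqref{eq:tv} in each cell, and then \eqref{eq:scale} to $v_j\frac{d\rho}{d\mu}$ and to $\frac{d\rho}{d\mu}$. This gives
\[
\E\W^p(w_{j+1}\rho,w_j\rho)\le2^p\|\xi_j\|_{(2^j/m)},\qquad\E\W^p(\hat\rho,w_I\rho)\le2^p\rho(\xi_I)\le2^{p+1}\|\xi_I\|_{(2^I/m)} .
\]
Optimizing the $F_j$, we obtain $\E\W(\mu,\mu_{\rho,Y})\le\E\W(\rho,\hat\rho)\le4(I+1)\vartheta^{1/p}$. Markov's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:mod}, it suffices to bound $\vartheta_N$ for $N\le\Lambda n\kappa$.

(a) Cauchy--Schwarz gives $\vartheta_N\le L^p(N/m)^{1/2}N^{-p/d}$. This is non-decreasing in $N$, so it is at most $n^{o(1)}\kappa^{1/2}(n\kappa)^{-p/d}$.

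(b) Put $q'=q/(q-p)\in(1,2)$ and $c=pq'/(d-2p)$. Apply the definition of $d^\star_{p,q}$ with $\epsilon\asymp N^{-1/d}$ and add the origin to the centers. This gives a set $F$ of at most $N$ points and a set $A$ with
\[
\dist(x,F)^p\lesssim N^{-p/d}+\|x\|^p1_A(x),\qquad\mu(A)\lesssim N^{-c}.
\]
The first term is handled as in (a). For $v$ as in the definition of $\vartheta_N$, H\"older's inequality gives
\[
\int_A\|x\|^pv\,d\mu\le M_q(\mu)^p\|v1_A\|_{L^{q'}(\mu)}\lesssim N^{-c(1/q'-1/2)}\min\{N^{-c},N/m\}^{1/2}.
\]
The right side is largest at $N=1$ or at $N=m^{1/(1+c)}$. Its values there are $m^{-1/2}$ and $m^{-p/d_0}$. Finally, $n^{-1/2}\le\kappa^{1/2}(n\kappa)^{-p/d}$. \qed

\section{Proof of Theorem~\ref{thm:latent}}
The lower bound is Proposition~\ref{prop:ass}(b). For the upper bound, put
\[
\zeta=\frac q{q+d},\qquad r_0=n^{-\frac1{d+s}},\qquad R_0=r_0^{-\frac s{q+d}},\qquad\kappa_0=r_0^{s\zeta}=R_0^{-q}=R_0^dr_0^s .
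\]
Then $n\kappa_0=(R_0/r_0)^d$ and $r_0^p\kappa_0\le n^{-\theta}$. We prove two statements, uniformly over $\mathcal G$:
\begin{align}
\E\,\He^2(\mu P_{t_0},Q(\hat g))&\lesssim\kappa_0\log n,\label{eq:pilot}\\
\omega_{K,m}(\mu)^p&\le n^{-\theta+o(1)}\quad\text{for }K=\Lambda n\kappa_0\log^2n.\label{eq:om}
\end{align}
Since $p\ge2$, \eqref{eq:stop} gives $\W(\mu,\mu P_{t_0})\lesssim r_0^{1+s/2}\le n^{-\theta/p}$. The theorem then follows from Markov's inequality and Theorem~\ref{thm:main}(a) with $\kappa=\kappa_0\log^2n$.

\subsection{Score Matching Error}
Write $P=P_{t_0}$. Then $\kl(\delta_xP,\delta_yP)\le\|x-y\|^2/(4t_0)$, with $t_0=r_0^{s+2}$. Let $\upsilon$ be uniform on the grid $\Gamma=\{y\in r_0^{s+1}\mathbb Z^D:\|y\|\le n^A\}$, where $A$ is a large constant. Let $U=[-R_0,R_0]^d$.

A $C^s$ ball on the unit cube has sup-norm entropy $O(\epsilon^{-d/s})$ (Kolmogorov and Tikhomirov, 1961). Apply this on each unit cube meeting $U$, to $f$ and, with smoothness $s+1$, to $G$ minus its value at a corner. That value costs a further $O(\log n)$ per cube. We get a family of pairs $(\tilde f,\tilde G)$, of log-cardinality $O(n\kappa_0\log n)$, such that every admissible $(f,G)$ has a pair with
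\[
f\le\tilde f\le f+r_0^s,\qquad\tilde G\in\Gamma,\qquad\|G-\tilde G\|\lesssim r_0^{s+1}\qquad\text{on }U.
\]
Let $\cV$ consist of the normalizations of the measures $\tilde G_\#(\tilde f1_Udu)+L\kappa_0\upsilon$. The score class is $\{g_\nu:\nu\in\cV\}$.

Take the $\nu$ that corresponds to $\mu$. Its normalizing constant is at most $1+O(\kappa_0)$, and $\mu_{\rm out}=G_\#(f1_{U^c}du)$ has mass at most $L\kappa_0$. The log-sum inequality gives
\[
\kl(\mu P,\nu P)\le O(\kappa_0)+\int_Uf\,\frac{\|G-\tilde G\|^2}{4t_0}\,du+\int\Big(\log\#\Gamma+\frac{\dist(x,\Gamma)^2}{4t_0}\Big)d\mu_{\rm out}\lesssim\kappa_0\log n .
\]
In the last integral, the points with $\|x\|>n^A/2$ contribute $O(n^{-A(q-2)}/t_0)$ to the distance term. This is negligible for large $A$, since $q>2$.

For these models, score matching is maximum likelihood (compare Song et al., 2021a). Indeed, de Bruijn's identity gives
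\[
\cL(g_\nu,x)=\kl(\delta_xP,\nu P)-\kl(\delta_xP_T,\nu P_T).
\]
If $T$ is a large multiple of $\log n$, then for all $\nu\in\cV$ the last divergence is at most $(1+\|x\|^2)/n$, and $\He^2(Q(g_\nu),\nu P)\le\He^2(\gamma_D,\nu P_T)\le1/n$.

We finish with the argument of Barron and Cover (1991). Let $\xi_\nu(x)=\int\log\frac{d\mu P}{d\nu P}\,d(\delta_xP)$ and $H_\nu=\He^2(\mu P,\nu P)$. Then $\xi_\nu(x)-\kl(\delta_xP,\nu P)$ does not depend on $\nu$, and $\E\xi_\nu(X)=\kl(\mu P,\nu P)$. By Jensen's inequality, $\E e^{-\xi_\nu(X)/2}\le1-H_\nu/2$. Therefore
\[
\E\sum_{\nu\in\cV}\exp\Big(\frac n2H_\nu-\frac12\sum_i\xi_\nu(X_i)\Big)\le\#\cV .
\]
Keep only the term of the empirical minimizer $\hat\nu$ and use Jensen's inequality again:
\[
\E H_{\hat\nu}\le\E\frac1n\sum_i\xi_{\hat\nu}(X_i)+\frac{2\log\#\cV}n\le\min_{\nu\in\cV}\kl(\mu P,\nu P)+O(\kappa_0\log n).
\]
This proves \eqref{eq:pilot}.

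\subsection{Supporting Results from the Literature}
\begin{enumerate}
\item[(R1)] (Fournier and Guillin, 2015, Theorem 1.) The empirical measure $\lambda_k$ of $k$ samples from a law $\lambda$ on $\R^d$ satisfies $\E\W^p(\lambda,\lambda_k)\le C_\epsilon M_q(\lambda)^pk^{-\iota+\epsilon}$ for every $\epsilon>0$, where $\iota=\min\{p/d,1/2,1-p/q\}$. The exceptional values of $q$ in that theorem are covered by lowering $q$ slightly.
\item[(R2)] (Niles-Weed and Berthet, 2022, Proposition 1, with $L^p\subset B^{-1}_{p,1}$.) If $f_1,f_2\ge0$ on $[0,1]^d$ have equal integrals, then $\W^p(f_1,f_2)\lesssim(\inf f_2)^{1-p}\int|f_1-f_2|^p$.
\item[(R3)] ($L$-regular decomposition: Kurdyka, 1992; with parameters, Kurdyka and Parusi\'nski, 2006.) Up to a null set, a bounded semialgebraic set $S\subset\R^d$ is a finite disjoint union of pieces which, each in suitable orthonormal coordinates, have the form $\{u'\in S',\ \varphi_-(u')<u_d<\varphi_+(u')\}$. Here $S'$ is open and semialgebraic, and $\varphi_-<\varphi_+$ are $C^1$ and semialgebraic with bounded gradients. The gradient bound, the number of pieces and their complexity are bounded in terms of $d$ and the complexity of $S$. Complexity refers to the number and degrees of the defining polynomials.
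\end{enumerate}

Call a set a \emph{box of size $r$} if it is the image of $(0,1)^d$ under a $C^1$ diffeomorphism $\Phi$ with $\|\nabla\Phi\|\lesssim r$ and $\sup|\det\nabla\Phi|\le2^{d-1}\inf|\det\nabla\Phi|$.

\begin{lemma}\label{lem:box}
Let $S\subset\R^d$ be semialgebraic, of bounded complexity and diameter $O(r)$, and let $0<\epsilon\le1/2$. Then $S$ contains $O(\log^{d-1}(1/\epsilon))$ disjoint boxes of size $r$ that miss a volume of only $O(\epsilon r^d)$.
\end{lemma}
\begin{proof}
Rescale to $r=1$. For $d=1$, $S$ is a union of boundedly many intervals and points. For $d>1$, take a piece from (R3) and discard the part where $\varphi_+-\varphi_-\le\epsilon$. Split the rest of $S'$ into $O(\log(1/\epsilon))$ sets of bounded complexity on which $\varphi_+-\varphi_-$ varies by a factor of at most $2$. Apply the induction hypothesis to each, with $\epsilon^2$ in place of $\epsilon$. Extend each resulting map $\Phi'$ by
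\[
\Phi(z',z_d)=\big(\Phi'(z'),\ (1-z_d)\varphi_-(\Phi'(z'))+z_d\varphi_+(\Phi'(z'))\big).
\]
Its derivative is bounded, and its Jacobian is $(\varphi_+-\varphi_-)(\Phi')\det\nabla\Phi'$.
\end{proof}

\subsection{Bound on the Modulus}
By Proposition~\ref{prop:mod}(a), it suffices to prove \eqref{eq:om} for $\mu=f\,du$ on $\R^d$. Fix $k\le K\wedge m$ and let $\tau=k/m$. We first observe that
\begin{equation}\label{eq:key}
\tau^{1-p/q}k^{-\iota}\le n^{-\theta+o(1)} .
\end{equation}
If $\iota=1-p/q$ or $\iota=1/2$, the left side is at most $m^{-\iota}$. If $\iota=p/d$, it is non-decreasing in $k$, hence at most $n^{o(1)}\kappa_0^{1-p/q}(n\kappa_0)^{-p/d}=n^{o(1)}r_0^p\kappa_0$.

If $\rho\le\mu$ has mass $\tau$, then $M_q(\bar\rho)^q\le L/\tau$. So (R1), Markov's inequality and \eqref{eq:key} give $a_{k,m}^p\le n^{-\theta+o(1)}$. It remains to bound $e_{k,m}$. We use Lemma~\ref{lem:part}, whose last term is $O(m^{-1/p})$.

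\emph{The partition.} Let $M$ be a power of two with $2\le M\le n$. Consider the regions $\{\|u\|_\infty\le1\}$, indexed by $R=1$, and $\{R/2<\|u\|_\infty\le R\}$ for $R=2,4,\dots$, up to the first $R\ge n^{1/q}$. What lies beyond them is one outer cell. Cut region $R$ into at most $(2M)^d$ cubes of side $r=R/M$.

If $r\ge1$, call each cube a \emph{residual} cell. If $r<1$, take on each cube a Taylor polynomial $f_0$ with $|f-f_0|\le\lambda_0\asymp r^s$. Among the sets $\{2^i\lambda_0<f_0\le2^{i+1}\lambda_0\}$, $i\ge1$, only $O(\log n)$ meet the cube, and on each of them $f$ varies by a factor of at most $5$. Split each into boxes by Lemma~\ref{lem:box} with $\epsilon=r^s/2$. The rest of the cube is one residual cell, of mass $O(r^{d+s}\log n)$.

There are at most $M^d\log^{O(1)}n$ cells. Take the largest $M$ for which this bound meets the condition of Lemma~\ref{lem:part}, so that $k=M^dn^{o(1)}$. Let $w\mu\in\cU(\mu,\tau)$. If no $M$ qualifies, then $k=n^{o(1)}$ and we use a single cell. In that case \eqref{eq:tv}, H\"older's inequality and \eqref{eq:chi} give $\W^p(w\mu,\mu)\lesssim\tau^{\min\{1/2,1-p/q\}}\le n^{-\theta+o(1)}$. Otherwise we bound $\W^p(w\mu,(\Pi w)\mu)$ cell by cell. By \eqref{eq:tv}, the outer cell costs $O(n^{p/q-1})$.

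\emph{Boxes.} The cost of a box $B$ is $O(r^p\int_B(w-1)^2d\mu)$. Indeed, if $\Pi w\le1/2$ on $B$, the cost is $O(r^p\mu(B))$ and $\mu(B)\le4\int_B(w-1)^2d\mu$. If $\Pi w>1/2$, pull back to the unit cube, where the density of $\mu$ varies by a bounded factor. Then use (R2) and $|w-\Pi w|^p\le4^{p-2}(w-\Pi w)^2$. Hence the boxes of region $R$ cost a constant times
\[
r^p\min\{\tau,R^{-q}\}\le M^{-p}\tau^{1-p/q}\le n^{-\theta+o(1)},
\]
by \eqref{eq:key}.

\emph{Residual cells.} In region $R$ their total mass is $\lambda\le n^{o(1)}\min\{R^{-q},R^dr^s\}$. Their cost is at most a constant times $r^p$ times the integral of $|w-1|$ over them. Since $\theta\le1/2$ and $\tau=n^{o(1)}(R/r)^d/n$, this is at most a constant times
\[
r^p\min\{\lambda,\sqrt{\tau\lambda}\}\le r^p\tau^\theta\lambda^{1-\theta}\le n^{-\theta+o(1)}\,\Xi,\qquad\Xi=r^{p-d\theta}R^{d\theta}\min\{R^{-q},R^dr^s\}^{1-\theta}.
\]
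We claim that $\Xi\le1$. First, $\theta\le\zeta$. For if $\zeta\ge p/d$, then $(p+s\zeta)/(d+s)\le\zeta$, and if $\zeta<p/d$, then $1-p/q<\zeta$. Equivalently, $d\theta\le q(1-\theta)$. So for fixed $r\le1$, $\Xi$ is largest at $R^{q+d}=r^{-s}$, where it equals $r^{p+s\zeta-(d+s)\theta}\le1$. For $1\le r\le R$, the endpoints in $r$ give
\[
\Xi\le\max\{R^{d\theta-q(1-\theta)},R^{p-q(1-\theta)}\}\le1 .
\]
Summing over the $O(\log n)$ regions proves \eqref{eq:om}. \qed

\section{Proof of Proposition~\ref{prop:ass}}
Let $\pi_0,\dots,\pi_{2N}$ be probability measures whose supports are pairwise at least $r$ apart. Let $v,\eta\in(0,1]$ satisfy $2Nv\le1$ and $nv\eta^2\le1/16$. For $z\in\{\pm1\}^N$ put
\[
\mu_z=(1-2Nv)\pi_0+v\sum_{i=1}^N\big((1+\eta z_i)\pi_{2i-1}+(1-\eta z_i)\pi_{2i}\big).
\]
Changing one sign gives $\He^2\le4v\eta^2$, so the laws of the samples are within $1/2$ in total variation. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $z$ makes at least $N/4$ errors in expectation for some $z$. It then makes at least $N/8$ errors with probability at least $1/8$. If $z$ and $z'$ differ in $l$ signs, then $\W^p(\mu_z,\mu_{z'})\ge2v\eta lr^p$. Projecting an estimator onto the family $\{\mu_z\}$ therefore shows that $\fM_n^p\gtrsim r^pNv\eta$ for this family.

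(a) Take point masses on a grid in $[0,1]^d$, with $N=\lceil n\kappa\rceil$, $r\asymp N^{-1/d}$, $v=1/(2N)$ and $\eta=\sqrt{\kappa/8}$. Let $Q=v\sum_{i\ge1}\pi_i$. Then $\He^2(\mu_z,Q)\le\eta^2\le\kappa$, and $\fM_n^p\gtrsim\kappa^{1/2}(n\kappa)^{-p/d}$.

(b) Let $G$ be the inclusion of $\R^d$ in $\R^D$. Let the $\pi_i$ be translates and dilates of a fixed smooth bump, with $\pi_0$ of unit radius at the origin. We make three choices.
\begin{itemize}
\item Unit bumps at mutual distances of order one, with $N=1$, $v=1/4$ and $\eta=1/(2\sqrt n)$, give $\fM_n^p\gtrsim n^{-1/2}$.
\item Unit bumps at mutual distances of order $n^{1/q}$, with $N=1$, $v=1/(16n)$ and $\eta=1$, give $\fM_n^p\gtrsim n^{p/q-1}$.
\item Bumps of radius $r_0$, separated by $r=r_0$ inside a ball of radius $O(R_0)$, with $N=\lceil n\kappa_0\rceil$, $v=1/(16n)=r_0^{d+s}/16$ and $\eta=1$, give $\fM_n^p\gtrsim r_0^p\kappa_0=n^{-(p+s\zeta)/(d+s)}$.
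\end{itemize}
In each case the $C^s$ norm and the $q$-th moment are bounded, so $\mu_z\in\mathcal G$ when $L$ is large. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Artstein, S., Milman, V. and Szarek, S. (2004). Duality of metric entropy. \emph{Ann. Math.} 159.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM} 67.

Azangulov, I., Deligiannidis, G. and Rousseau, J. (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.

Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}.

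Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

Boedihardjo, M. (2025). Optimality of empirical measures as quantizers. arXiv:2508.02615.

Chakraborty, S., Berthet, Q. and Bartlett, P. (2026). Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A. (2023). Sampling is as easy as learning the score. \emph{ICLR}.

Divol, V. (2022). Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields} 183.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

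Feldman, V., McMillan, A., Sivakumar, S. and Talwar, K. (2024). Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.

Fu, G., Suzuki, T., Lee, W. S. and Nitanda, A. (2026). Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.

Hu, L., Peale, C. and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. \emph{ALT}.

Kim, D., Kim, Y., Kwon, S. J., Kang, W. and Moon, I.-C. (2023). Refining generative process with discriminator guidance in score-based diffusion models. \emph{ICML}.

Kolmogorov, A. and Tikhomirov, V. (1961). $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl.} 17.

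Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. \emph{Lecture Notes in Math.} 1524.

Kurdyka, K. and Parusi\'nski, A. (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.} 43.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.

Liero, M., Mielke, A. and Savar\'e, G. (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69.

Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50. Numbering as in arXiv:1902.01778.

Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. \emph{ICML}.

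Song, Y., Durkan, C., Murray, I. and Ermon, S. (2021a). Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}.

Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S. and Poole, B. (2021b). Score-based generative modeling through stochastic differential equations. \emph{ICLR}.

Tang, R. and Yang, Y. (2024). Adaptivity of diffusion models to manifold structures. \emph{AISTATS}.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.

Zhou, Y. (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.
\par}

\end{document}
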